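\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\wt}{\operatorname{wt}}

\title{Sequential Phragm\'en Is 2-Stable by Symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We revisit the core stability of sequential Phragm\'en in approval-based committee elections.
A committee of size $k$ is $2$-stable if every nonempty set $T$ of candidates is strictly preferred by less than a $2|T|/k$ fraction of the electorate.
Lin and Wang~[arXiv~2026] proved that the output of sequential Phragm\'en is $2$-stable, for all positive voter weights and all ways of breaking ties.
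We give a simpler proof of their full theorem.
It compares a voter's unspent money in two independent random rounds.
By symmetry, the first amount is at most the second with probability more than one half, and this is the source of the factor $2$.
One counting step completes the proof, which needs no integral, no sum of squares, and no Cauchy--Schwarz inequality.
We also shorten their proof that the factor $2$ is tight.
\end{abstract}

\section{Introduction}

In an approval-based committee election, $k$ seats are to be filled, and a voter judges a set of candidates by how many of them she approves.
The core, introduced to this setting by Aziz et al.~\cite{aziz2017}, is a strong form of proportional representation.
It asks that no group of voters can use its share of the seats to make all of its members better off.
The weaker notion of $\lambda$-stability only considers groups that are at least $\lambda$ times as large as their proposal would normally require.

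Following work of Cheng et al.~\cite{cheng2020} on stable lotteries, Jiang, Munagala, and Wang~\cite{jiang2020} showed that every approval election has a $16$-stable committee.
Gao, Sun, and Vondr\'ak~\cite{gao2025} lowered the factor to $3.651$.
Lin and Wang~\cite{linwang2026} then showed that sequential Phragm\'en, a rule from the 1890s, achieves the factor $2$ and no smaller constant.
Becker, Greger, and Peters~\cite{becker2026core} proved that the exact core is nonempty.
They use a new rule, so their result does not imply the guarantee for sequential Phragm\'en.

We give a simpler proof of the theorem of Lin and Wang, in their model and with their strict inequality.
Their proof is the only earlier one we know.
After recording the basic properties of the rule, it proceeds through three lemmas.
The first integrates the constraints of the unelected candidates to bound a sum of squares, with a separate estimate near zero to make the bound strict.
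The second applies Cauchy--Schwarz once within each voter and once across voters.
The third handles the resulting square-root inequality.
We replace all three by a linear count and a symmetry.

\paragraph{Our Technique.}
Sequential Phragm\'en can be read as a process in which voters earn money at a constant rate and spend all they have whenever a candidate they approve is selected~\cite{skowron2021}.
Fix a round $t$, and call a round \emph{low} for a voter if her balance in it is at most her balance in round $t$.
We show that the voters who prefer a set $T$ to the outcome earn at most $|T|$ in total during their low rounds.
Now choose $t$ at random, in proportion to its duration.
By symmetry, each voter earns more than half of her money in low rounds, in expectation.
Hence the group earns less than $2|T|$ altogether.
The whole electorate earns at least $k$, so the group is less than a $2|T|/k$ fraction of it.

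We keep two ideas from Lin and Wang: cutting a voter's history at her approved winners, and charging the pieces that end at a member of $T$ to the payments for that member.
The new step is to truncate the other pieces at the voter's own balance in a random round.
For tightness, we use a variant of their election in which the loads need not be computed.

\paragraph{Additional Related Work.}
Janson~\cite{janson2016} surveys Phragm\'en's methods, and Brill et al.~\cite{brill2024} study their representation properties.
A factor $2$ already appears in Skowron's analysis of the proportionality degree of the rule~\cite{skowron2021}.
That analysis concerns groups with commonly approved candidates and uses the variance of their balances as a potential function.

Adding up voters' prices over a proposed set is a standard way to certify core stability, as in stable priceability~\cite{peters2021} and Lindahl priceability~\cite{munagala2022}.
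Our count is closest to the one in~\cite[Section~3]{becker2026core}, where each voter keeps a reserve at least as large as each of her payments.
The balance in round $t$ plays the role of that reserve, and the truncation discards what exceeds it.
Symmetry between independent samples is also a familiar device; see Charikar et al.~\cite{charikar2025} for its use with random candidates under ranked preferences.

\section{Model}\label{sec:model}

We adopt the setting and notation of~\cite{linwang2026}.
A \emph{weighted approval election} has finite nonempty sets $\mathcal N$ of voters and $\mathcal C$ of candidates, and a committee size $k$ with $1\le k\le|\mathcal C|$.
Voter $i$ has a real weight $w_i>0$ and approves the set $A_i\subseteq\mathcal C$.
As in~\cite{linwang2026}, each candidate has at least one approver.
For $S\subseteq\mathcal N$ and $D\subseteq\mathcal C$, put
\[
  \wt(S)=\sum_{i\in S}w_i,\qquad n=\wt(\mathcal N),\qquad u_i(D)=|A_i\cap D|.
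\]
The election is \emph{unweighted} if all weights equal $1$.

\begin{definition}[Approximate Stability]
Let $\lambda\ge1$.
A set $W$ of $k$ candidates is \emph{$\lambda$-stable} if all nonempty $T\subseteq\mathcal C$ satisfy
\[
  \wt\bigl(\{i\in\mathcal N:u_i(T)>u_i(W)\}\bigr)<\lambda\frac{n|T|}{k}.
\]
\end{definition}

\section{Weighted sequential Phragm\'en}\label{sec:rule}

The rule maintains a load $\ell_i$ for each voter, initially zero.
The \emph{funding height} of a candidate $c$ is the number $x$ with
\begin{equation}\label{eq:height}
  \sum_{i:c\in A_i}w_i\max\{0,x-\ell_i\}=1.
\end{equation}
The left side is continuous and unbounded, vanishes for $x\le0$, and increases strictly where it is positive.
So $x$ exists, is unique, and is positive.
In round $t=1,\ldots,k$, the rule selects any remaining candidate $c_t$ of least funding height.
Writing $\theta_t$ for this height, it replaces $\ell_i$ by $\max\{\ell_i,\theta_t\}$ for each voter who approves $c_t$.
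The output is $W=\{c_1,\ldots,c_k\}$.

We think of heights as times.
Put $\theta_0=0$ and $L=\theta_k$.
The \emph{duration} of round $t$ and the \emph{balance} of voter $i$ in that round are
\[
  \delta_t=\theta_t-\theta_{t-1},
  \qquad
  b_i(t)=\theta_t-(\text{load of $i$ before round $t$}).
\]
If voter $i$ earns money at rate $w_i$ and candidates cost $1$, then she holds $w_ib_i(t)$ just before $c_t$ is bought.
The following facts are standard, and we include their proof for completeness.

\begin{lemma}\label{lem:basic}
Every run of the rule has the following properties.
\begin{enumerate}
\item[(a)] Durations are nonnegative, and $b_i(t)=\delta_{a+1}+\cdots+\delta_t$, where $a$ is the last round before $t$ with $c_a\in A_i$, or $a=0$ if there is none.
\item[(b)] If $c$ is not selected before round $t$, then $\sum_{i:c\in A_i}w_ib_i(t)\le1$, with equality for $c=c_t$.
\item[(c)] $L\ge k/n$.
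\end{enumerate}
\end{lemma}

\begin{proof}
Loads never fall, so by~\eqref{eq:height} funding heights never fall, and $0<\theta_1\le\cdots\le\theta_k$.
The load of $i$ before round $t$ is therefore $\theta_a$, which gives~(a).
The sum in~(b) is the left side of~\eqref{eq:height} at $x=\theta_t$, and $\theta_t$ is at most the funding height of $c$, with equality for $c_t$.
Finally, each round adds $1$ to $\sum_iw_i\ell_i$ and no load exceeds $L$, so $k\le nL$.
\end{proof}

The theorem to be proved is the following.

\begin{theorem}[Lin and Wang~\cite{linwang2026}]\label{thm:main}
In every weighted approval election, the output of sequential Phragm\'en is $2$-stable, no matter how ties are broken.
\end{theorem}

\section{The 2-Stability Guarantee}\label{sec:proof}

We estimate the probability that $b_i(s)\le b_i(t)$ for two random rounds $s$ and $t$.
Symmetry gives a lower bound, and Lemma~\ref{lem:basic} gives an upper bound.

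\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $T\subseteq\mathcal C$ be nonempty and let $S=\{i:u_i(T)>u_i(W)\}$.
We may assume $S\ne\varnothing$.
Draw rounds $s$ and $t$ independently, each equal to $j$ with probability $\delta_j/L$.
The events $b_i(s)\le b_i(t)$ and $b_i(t)\le b_i(s)$ are equally likely, at least one always occurs, and both occur when $s=t$.
Hence, for every voter $i$,
\begin{equation}\label{eq:symmetry}
  \Pr[\,b_i(s)\le b_i(t)\,]>\tfrac12 .
\end{equation}

Now fix $t$ and a voter $i\in S$, and call a round $s$ \emph{low} if $b_i(s)\le b_i(t)$.
Cut the sequence $1,\ldots,k$ after each round whose winner $i$ approves (Figure~\ref{fig:blocks}).
This gives one block for each approved winner and one final, possibly empty, block.
By Lemma~\ref{lem:basic}(a), $b_i(s)$ is the time from the start of the block of $s$ to the end of round $s$.
Thus the block of an approved winner $c_j$ lasts $b_i(j)$.
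Also, the low rounds of any block last at most $b_i(t)$ in total, as one sees by taking $s$ to be the last of them.

Use the first bound for the blocks of winners in $T$, and the second for the other blocks.
There are $u_i(W\setminus T)+1$ other blocks, which is at most $u_i(T\setminus W)$ because $i\in S$.
So the total duration of the low rounds is
\[
  L\Pr_s[\,b_i(s)\le b_i(t)\,]
  \;\le\;\sum_{j:\,c_j\in A_i\cap T}b_i(j)\;+\sum_{c\in A_i\cap(T\setminus W)}b_i(t).
\]
Multiply by $w_i$ and sum over $i\in S$.
By Lemma~\ref{lem:basic}(b), each candidate of $T$ contributes at most $1$ to the right side.
Averaging over $t$, we obtain
\begin{equation}\label{eq:count}
  L\sum_{i\in S}w_i\Pr[\,b_i(s)\le b_i(t)\,]\le|T|.
\end{equation}
Now \eqref{eq:symmetry}, \eqref{eq:count}, and Lemma~\ref{lem:basic}(c) give $\wt(S)<2|T|/L\le 2n|T|/k$.
\end{proof}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[x=1cm,y=0.5cm,font=\small]
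  \foreach \p in {0,3,7} {\fill[blue!20] (\p,0) -- ++(2,2) -- ++(0,-2) -- cycle;}
  \draw[->] (0,0) -- (10.4,0) node[right] {time};
  \draw[thick] (0,0) -- (3,3) -- (3,0) -- (7,4) -- (7,0) -- (10,3);
  \draw[dashed] (0,2) node[left] {$b_i(t)$} -- (10,2);
  \node[above] at (3,3) {$c_3$};
  \node[above] at (7,4) {$c_7$};
  \foreach \p in {1,...,10} {
    \draw (\p,0) -- (\p,-0.2);
    \node[below] at (\p-0.5,0) {$\p$};
  }
\end{tikzpicture}
\caption{\small The balance of a voter who approves the winners $c_3$ and $c_7$, over ten rounds of equal duration.
The low rounds for $t=5$ are shaded.
In each of the three blocks they last at most $b_i(t)$.}
\label{fig:blocks}
\end{figure}

The event $s=t$ served only to make the inequality strict.
Keeping its probability gives slightly more.

\begin{corollary}\label{cor:sharper}
In the setting of Theorem~\ref{thm:main}, the voters who strictly prefer a set $T$ to the output have total weight at most $2n|T|/(k+1)$.
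\end{corollary}

\begin{proof}
Two independent draws from one distribution on $k$ points agree with probability at least $1/k$.
The probability in~\eqref{eq:symmetry} is therefore at least $(1+1/k)/2$.
Insert this bound and $L\ge k/n$ into~\eqref{eq:count}.
\end{proof}

\section{Tightness}\label{sec:tightness}

Lemma~\ref{lem:basic} also shortens the proof of the matching lower bound.
Lin and Wang adapt a cyclic construction of Skowron~\cite{skowron2021}, using auxiliary voters to give all rounds the same duration.
An upper bound on the durations is enough, so this type of voter can be dispensed with.

\begin{theorem}[Lin and Wang~\cite{linwang2026}]\label{thm:tight}
If $1\le\lambda<2$, then in some unweighted approval election no run of sequential Phragm\'en has a $\lambda$-stable output.
\end{theorem}

\begin{proof}
Let $m\ge2$, $k=m^2$, and $B=m(m+1)/2$.
The candidates form disjoint groups $G_1,\ldots,G_m$ of size $m$ and a further set $T$ of size $m+1$.
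For $1\le j\le m$, voter $v_j$ approves $G_j\cup T$.
Another $B$ \emph{common} voters approve $G_1\cup\cdots\cup G_m$.
Thus $n=m(m+3)/2$.

We show by induction that $0<\delta_t\le1/(B+1)$ for all $t$ and that, after renumbering the groups, the winners come from $G_1,\ldots,G_m,G_1,\ldots$ in cyclic order.
Suppose this holds before round $t\le k$.
Some group candidate remains, and each of its $B+1$ approvers has balance at least $\delta_t$.
So $\delta_t\le1/(B+1)$ by Lemma~\ref{lem:basic}(b).
By the cyclic order, the balances of $v_1,\ldots,v_m$, suitably arranged, are sums of at most $1,2,\ldots,m$ durations.
Their total is at most $B/(B+1)<1$.
The approvers of $c_t$ hold exactly $1$, so the common voters approve $c_t$ and their balance $\delta_t$ is positive.

Hence $c_t\in G_j$ for some $j$.
The common voters contribute equally to all group candidates, so Lemma~\ref{lem:basic}(b) shows that $v_j$ has the largest balance among those of $v_1,\ldots,v_m$ whose group is not exhausted.
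Since durations are positive, the largest balance belongs exactly to the voters not yet served if $t\le m$, and to the next voter in the cycle if $t>m$.
Their groups are not exhausted, as $t\le m^2$.
This completes the induction.

The output is therefore $G_1\cup\cdots\cup G_m$, and each of the $m$ voters $v_j$ strictly prefers $T$.
Finally,
\[
  \frac{m}{n|T|/k}=\frac{2m^2}{(m+1)(m+3)},
\]
which exceeds $\lambda$ for large $m$.
\end{proof}

\section{Discussion and open questions}\label{sec:discussion}

We derived the $2$-stability of weighted sequential Phragm\'en from a comparison of two random rounds.
In this proof the constant is determined by~\eqref{eq:symmetry}, which holds for any function of the round.
The rule itself enters only through the three facts in Lemma~\ref{lem:basic}.

We have not determined the worst case for a given committee size.
By Corollary~\ref{cor:sharper}, the weight of the voters who prefer $T$ is at most $2-2/(k+1)$ times $n|T|/k$.
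For square $k$, the elections of Section~\ref{sec:tightness} reach the ratio $2-\Theta(1/\sqrt{k})$.
It would be interesting to find the true rate of convergence to $2$.

\paragraph{AI Disclosure.}
This manuscript, including its proofs, was written by an AI system.

\end{document}
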